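# Identification of Gaussian ARCH(q) Models with Distinct Positive Coefficients from the Law of a Single Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the one-dimensional marginal distribution of a strictly stationary Gaussian ARCH(q) process determines its parameters. When the coefficients are positive, each of their values produces a singularity of the analytically continued characteristic function. The order of the singularity reveals the first lag at which that value occurs. Hence, if the coefficients are positive and either monotone or repeated at most once, the marginal is shared by no other Gaussian ARCH(q) model, and by no Gaussian ARCH model of another order with positive coefficients. No moments are required. If the coefficients are distinct, positive and sum to less than one, they can be estimated at rate $\sqrt T$ from a sample whose time order has been lost.

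**JEL Classification Numbers:** C13, C22
**Keywords:** ARCH(q) model, identification, marginal density, characteristic function.

# Chapter 1. Introduction

CRON (1995) recovers the conditional variance of an ARCH(q) process by a kernel regression on $k\ge q$ lags. He remarks that the denominator of his estimator estimates the $k$-dimensional marginal density. We ask how much of the model this denominator contains when $k=1$. Can the coefficients, together with the lags to which they belong, be read from the histogram of the data?

Linear models suggest that they cannot. The marginal of a Gaussian autoregression reveals only its variance, and that of a moving average of i.i.d. variables is unchanged when the weights are permuted. The usual identification arguments for ARCH models accordingly use several dates at once. They rest on the autocorrelations of the squares (MILHØJ (1985)) or on the conditional variance (BERKES/HORVÁTH/KOKOSZKA (2003)).

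The closest earlier results concern $q=1$. There $\alpha_1$ is determined by the kurtosis, when it is finite (ENGLE (1982)), or by the tail index (DE HAAN et al. (1989)). For larger $q$ the tail index (BASRAK/DAVIS/MIKOSCH (2002)) is a single function of $q$ unknowns, and only finitely many moments exist. LINDNER (2009) surveys the properties of the marginal. TRUQUET (2016) goes in the opposite direction and uses the dynamics to estimate the marginal density. We know of no identification result from the marginal for general $q$.

We give one for normal innovations and positive coefficients. The characteristic function extends to the right half-plane and is singular at the points $\pm i(\alpha_0\alpha_m)^{-1/2}$. Each additional lag makes the singularity weaker by half a derivative (Theorem 1). This identifies the model when the coefficients are monotone or contain at most one repetition (Theorem 2). For distinct coefficients with sum below one, it also gives an asymptotically normal estimator that ignores the order of the observations (Theorem 3).

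Chapter 2 introduces the model. Chapter 3 describes the identification problem and the estimator, and Chapter 4 proves the results. Locating the singularities of an integral by moving contours away from everything but their endpoints is a classical idea; see EDEN et al. (1966), Chapter 2.

# Chapter 2. The Gaussian ARCH(q) Model

## 2.1 Basic assumptions and series representation

Let $\alpha=(\alpha_0,\dots,\alpha_q)$, with $\alpha_0>0$ and *coefficients* $\alpha_1,\dots,\alpha_q\ge0$, and consider

$$\eta_t=\epsilon_t\sqrt{h_t},\qquad h_t=\alpha_0+\sum_{l=1}^q\alpha_l\eta_{t-l}^2,\qquad t\in\mathbb Z. \tag{2.1}$$

We assume throughout:

**(A.1)** *The $\epsilon_t$ are independent and standard normal.*

**(A.2)** *The following series converges almost surely:*

$$h_t=\alpha_0\sum_{n\ge0}\ \sum_{l_1,\dots,l_n=1}^q\alpha_{l_1}\cdots\alpha_{l_n}\,\epsilon^2_{t-l_1}\epsilon^2_{t-l_1-l_2}\cdots\epsilon^2_{t-l_1-\dots-l_n}. \tag{2.2}$$

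By BOUGEROL/PICARD (1992), Theorem 1.3, (A.2) holds exactly when (2.1) has a strictly stationary solution. That solution is unique and is given by (2.2). The next condition implies (A.2) and $Eh_t<\infty$. It is needed only for estimation.

**(A.3)** $\alpha_1+\dots+\alpha_q<1$.

We count time backwards and put

$$y_j:=\eta_{-j}^2/\alpha_0,\qquad w_j:=\sum_{l=1}^q\alpha_ly_{j+l},\qquad H_j:=1+w_j=h_{-j}/\alpha_0 .$$

These variables do not depend on $\alpha_0$. Given the innovations before time $-j$, the variable $y_j$ has density $p(\cdot\mid H_j)$, where

$$p(y\mid H):=(2\pi)^{-1/2}H^{-1/2}y^{-1/2}e^{-y/(2H)} .$$

## 2.2 The characteristic function

Put $F(\lambda):=Ee^{-\lambda w_0}$. The characteristic function of $\eta_t$ is

$$\varphi_\alpha(s)=Ee^{-s^2h_0/2}=e^{-\lambda}F(\lambda),\qquad\lambda=\alpha_0s^2/2. \tag{2.3}$$

**Lemma 1**
*Let $r$ be the number of positive coefficients. As $\lambda\to+\infty$, $\lambda^{r/2}F(\lambda)$ has a finite positive limit. Hence the law of $\eta_t$ determines $\alpha_0$, $F$ and $r$.*

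**Proof:** We have

$$p(y\mid H)\,e^{-\lambda\alpha_jy}=(1+2\lambda\alpha_jH)^{-1/2}\,p\Big(y\ \Big|\ \frac H{1+2\lambda\alpha_jH}\Big).$$

Let $\tilde y_j:=y_j$ for $j>q$. For $j=q,\dots,1$, define $\tilde H_j:=1+\sum_l\alpha_l\tilde y_{j+l}$ and $\tilde y_j:=\epsilon_{-j}^2\tilde H_j/(1+2\lambda\alpha_j\tilde H_j)$. Then

$$F(\lambda)=E\prod_{j=1}^q(1+2\lambda\alpha_j\tilde H_j)^{-1/2}.$$

By descending induction, each $\tilde H_j\ge1$ has a finite limit as $\lambda\to\infty$. Bounded convergence gives the first claim. By (2.3), $\alpha_0=-\lim_{s\to\infty}2s^{-2}\log\varphi_\alpha(s)$. This determines $F$, and $F$ determines $r$. ■

**Lemma 2**
*Let $\alpha\neq\alpha'$ satisfy (A.2), with $\alpha_0=\alpha_0'$ and $\alpha_l\le\alpha_l'$ for all $l$. Then the two marginal laws differ.*

**Proof:** Use the same innovations for both models. Each term of (2.2) is nondecreasing in the coefficients, and one term with $n=1$ increases strictly. Thus $h_0<h_0'$ almost surely, and $\varphi_\alpha(1)>\varphi_{\alpha'}(1)$. ■

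# Chapter 3. Identification and Estimation from the Marginal

## 3.1 The identification problem

Two obstacles limit what the marginal can reveal.

First, the innovation law cannot be left free. Under (A.3), an i.i.d. sequence with the same marginal is itself a solution of (2.1), with other innovations and all coefficients zero.

Second, zero coefficients can hide the time scale. Suppose $\alpha_1,\dots,\alpha_q$ are moved to the lags $d,2d,\dots,qd$. The new process consists of $d$ interlaced independent copies of the old one, so the marginal does not change.

We therefore fix the normal law and study models with positive coefficients.

## 3.2 An estimator that ignores time order

Given $\eta_1,\dots,\eta_T$, let $\hat\varphi_T(s):=T^{-1}\sum_{t=1}^T\cos(s\eta_t)$. Let $\Theta$ be a compact set of parameters satisfying (A.3), and let $\hat\alpha_T$ be a measurable minimizer over $\Theta$ of

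$$\int_0^1\big(\hat\varphi_T(s)-\varphi_\alpha(s)\big)^2\,ds. \tag{3.1}$$

Matching characteristic functions is a standard method (FEUERVERGER/McDUNNOUGH (1981)). For time series it is usually applied to blocks of consecutive observations (KNIGHT/YU (2002)). Here the blocks have length one, so $\hat\alpha_T$ is unchanged by any permutation of the sample.

The estimator is also a function of Cron's denominator $\hat f_T$ with $k=1$. Indeed, for the normal kernel and bandwidth $\gamma$,

$$\int\cos(sx)\hat f_T(x)\,dx=e^{-\gamma^2s^2/2}\hat\varphi_T(s).$$

# Chapter 4. Identification Results

## 4.1 Basic assumptions and notation

**Working Hypothesis**
*(A.1) and (A.2) hold, and $\alpha_1,\dots,\alpha_q>0$.*

This is in force for the rest of the chapter. We set $\alpha_j:=0$ for $j>q$. Powers of complex numbers are principal values. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

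Let $\mathcal P:=\sigma(\epsilon_{-j}:j>2q)$. Given $\mathcal P$, the vector $(y_1,\dots,y_{2q})$ has density $\prod_{j=1}^{2q}p(y_j\mid H_j)$. We shall give these $2q$ variables complex values, while the $y_j$ with $j>2q$ remain positive random variables. We use the sectors

$$S_\sigma:=\{-\sigma\le\arg y\le0\},\quad \tfrac{3\pi}4\le\sigma<\pi,\qquad\qquad\mathcal K:=\{-\tfrac{3\pi}4\le\arg y\le-\tfrac\pi4\},$$

both including $0$. Write

$$u_j:=|y_j|,\qquad W_j:=u_{j+1}+\dots+u_{j+q},\qquad e_j:=\begin{cases}W_j/(1+W_j),&j\le q,\\ 1/(1+W_j),&q<j\le2q.\end{cases}$$

Since $S_\sigma$ is a convex cone of opening less than $\pi$, we have $H_j\in S_\sigma$ and $|H_j|\asymp1+W_j$ on $S_\sigma^{2q}$.

Let $g$ be a polynomial in the $y_j$ and $1/H_j$, $1\le j\le2q$, with $\mathcal P$-measurable coefficients. We call $g$ *admissible of degree $n$* if there is an integrable $\mathcal P$-measurable variable $R$ such that, on every $S_\sigma^{2q}$,

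$$|g|\le C_\sigma R\,\Big(1+\sum_{j\le q}u_j\Big)^n\Big(1+\sum_{j\le2q}u_je_j\Big). \tag{4.1}$$

For example, a polynomial of degree $n$ in $y_1,\dots,y_q$ is admissible with $R=1$.

## 4.2 Continuation to the upper half-plane

For $\zeta\ne0$ with $0\le\arg\zeta\le\pi$, define the direction

$$\omega(\zeta):=\exp\{-i(\tfrac\pi4+\tfrac12\arg\zeta)\}.$$

It depends continuously on $\zeta$, lies in $\mathcal K$, and satisfies $\operatorname{Re}(\zeta\omega(\zeta))\ge|\zeta|/\sqrt2$.

For $\lambda\ne0$ with $0\le\arg\lambda<\pi$, put $\zeta_j:=\lambda\alpha_j+1/(2H_j)$ and

$$I_\lambda[g]:=E\int dy_{2q}\cdots\int dy_1\ g\prod_{j=1}^{2q}(2\pi)^{-1/2}H_j^{-1/2}y_j^{-1/2}e^{-\zeta_jy_j}. \tag{4.2}$$

Here $y_j$ runs along the ray $y_j=u_j\,\omega(\zeta_j)$, $u_j>0$. This ray depends only on variables with a larger index, so (4.2) makes sense as an iterated integral.

**Lemma 3**
*If $g$ is admissible, then $I_\lambda[g]$ is the analytic continuation of $E[ge^{-\lambda w_0}]$ from $\lambda>0$ to $\operatorname{Im}\lambda>0$. Its derivative is $-I_\lambda[w_0g]$.*

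**Proof:** Fix $\sigma$, and let $\lambda$ range over a compact set with $\lambda\ne0$ and $0\le\arg\lambda\le\sigma$. On $S_\sigma^{2q}$ the nonzero terms of $\zeta_j$ have arguments in $[0,\sigma]$. Hence so does $\zeta_j$, and

$$|\zeta_j|\ge c\quad(j\le q),\qquad|\zeta_j|\asymp|H_j|^{-1}\asymp e_j\quad(j>q). \tag{4.3}$$

Let $G_0:=g$, and let $G_j$ be the integral over $y_j$ of $G_{j-1}$ times the $j$-th factor in (4.2). It is a function of $\lambda$ and $y_{j+1},\dots,y_{2q}\in S_\sigma$. We claim:

(a) $G_j$ is continuous, and holomorphic in each variable inside the sector of that variable.

(b) $|G_j|\le CR\,\big(1+\sum_{j<l\le q}u_l\big)^{n+1}\big(1+\sum_{\max(j,q)<l\le 2q}u_le_l\big)$.

(c) For positive arguments, $G_j$ is the conditional expectation of $g\exp(-\lambda\sum_{l\le j}\alpha_ly_l)$ given $y_{j+1},\dots,y_{2q}$ and $\mathcal P$.

For $j=0$ this follows from (4.1), since $e_l\le1$. Suppose it holds for $j-1$. The quantities $H_l$ and $e_l$ with $l\ge j$ do not involve $y_j$. So (b) follows from (4.3) and

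$$\int_0^\infty u^{k-1/2}e^{-|\zeta|u/\sqrt2}\,du=C_k|\zeta|^{-k-1/2}.$$

By Proposition 1 in the Appendix, the ray for $y_j$ can be kept fixed while the other variables vary in a small neighbourhood. This gives (a). For positive arguments the ray can be replaced by the positive axis, which gives (c).

Thus $|G_{2q}|\le CR$. It follows that $I_\lambda[g]=EG_{2q}$ is holomorphic in the upper half-plane and continuous up to the positive axis. On that axis it equals $E[ge^{-\lambda w_0}]$, which is holomorphic for $\operatorname{Re}\lambda>0$. By the reflection principle, the two functions agree in the first quadrant. The formula for the derivative holds for $\lambda>0$, and hence everywhere. ■

In particular, by reflection, $F$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$.

## 4.3 Singularities on the negative axis

Fix $a>0$. We approach the negative axis along

$$\lambda(a,\delta):=-\frac1{2(a+i\delta)},\qquad 0<\delta\le\tfrac12,\quad\delta\downarrow0,$$

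and write $I[g]:=I_{\lambda(a,\delta)}[g]$. Constants do not depend on $\delta$.

If $a$ is one of the coefficients, let $m$ be its *first lag*, that is, the least $j\ge 1$ with $\alpha_j=a$. In that case put

$$\nu(n):=n+1-\frac{q+m}2 .$$

Note that $\nu(n)\ge1$ for $n\ge q$.

**Lemma 4**
*Let $g$ be admissible of degree $n\ge q$.*

*(i) If $a$ is not a coefficient, then $I[g]=O(1)$.*

*(ii) If $a$ is a coefficient, then $I[g]=O(\delta^{-\nu(n)})$.*

*(iii) If $a$ is a coefficient and $g$ is a monomial of degree $n$ in $y_1,\dots,y_q$ other than $y_m^n$, then $I[g]=o(\delta^{-\nu(n)})$.*

**Proof:**

*Step 1: a positive majorant.* For $j\le q$,

$$\zeta_j=\frac{(a+i\delta-\alpha_j)-\alpha_jw_j}{2(a+i\delta)H_j}. \tag{4.4}$$

On the contour, $y_{j+1},\dots,y_{j+q}$ all lie in $\mathcal K$. Therefore $|w_j|\asymp W_j$ and $\arg(-w_j)\in[\pi/4,3\pi/4]$. The number $a+i\delta-\alpha_j$ lies in the upper half-plane, so it makes an angle of at most $3\pi/4$ with $-w_j$.

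Put $d_j:=|a+i\delta-\alpha_j|\ge\delta$. We obtain $|\zeta_j|\asymp z_j$, where

$$z_j:=\frac{d_j+W_j}{1+W_j}\quad(j\le q),\qquad z_j:=\frac1{1+W_j}\quad(j>q).$$

For a small $c>0$, let

$$\kappa_j:=u_j^{-1/2}(1+W_j)^{-1/2}e^{-cu_jz_j}.$$

Write $\int\cdot\,dM$ for integration against $\prod_{j\le2q}\kappa_j\,du_j$, followed by expectation. Since $e_j\le z_j$, the last factor of (4.1) is absorbed by the exponentials in (4.2). Hence

$$|I[g]|\le C(A_0+A_1+\dots+A_q),\qquad A_0:=\int R\,dM,\quad A_j:=\int R\,u_j^n\,dM .$$

We always integrate in the order $u_1,u_2,\dots$, using

$$\int\kappa_j\,du_j=C(d_j+W_j)^{-1/2}\quad(j\le q),\qquad\int\kappa_j\,du_j=C\quad(j>q). \tag{4.5}$$

If $j\le q$ and $\alpha_j\ne a$, then $z_j\ge c$, so all integrals $\int u_j^k\kappa_j\,du_j$ with $k\ge0$ are bounded. This proves (i). From now on $a$ is a coefficient.

*Step 2: the terms $A_0$ and $A_j$ with $\alpha_j\ne a$.* For $l\le q$, the integral (4.5) is at most $C(\delta+u_{l+q})^{-1/2}$. This bound does not involve $u_1,\dots,u_q$, and different $l$ give different variables $u_{l+q}$. Moreover,

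$$\int(\delta+u_{l+q})^{-1/2}\kappa_{l+q}\,du_{l+q}\le\int_0^1\frac{du}{\sqrt{u(\delta+u)}}+C\le C\log(1/\delta).$$

So $A_0$, and each $A_j$ with $\alpha_j\ne a$, is $O(\log^q(1/\delta))$. The same bound holds for the integral of $R\prod_{l>j}\kappa_l$ over $u_{j+1},\dots,u_{2q}$, for any $j$.

*Step 3: the terms $A_j$ with $\alpha_j=a$.* For $l<j$ we have $W_l\ge u_j$. So each of the first $j-1$ integrations gives at most $Cu_j^{-1/2}$. The integration over $u_j$ then gives at most $Cz_j^{-b_j}$, where $b_j:=n+1-j/2>q/2$.

On $\{W_j>1\}$ we have $z_j\ge1/2$, and Step 2 bounds this part by $O(\log^q(1/\delta))$.

On $\{W_j\le1\}$ we use $z_j\ge(\delta+W_j)/2$, and $\kappa_l\le u_l^{-1/2}$ for $j<l\le j+q$. The integral over these $q$ variables is at most a constant times

$$\int_{(0,\infty)^q}(\delta+x_1+\dots+x_q)^{-b_j}\prod_{l=1}^qx_l^{-1/2}\,dx=C\delta^{q/2-b_j}.$$

The remaining variables have index greater than $q$ and contribute constants. Hence

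$$A_j=O\big(\delta^{-\nu(n)+(j-m)/2}\big).$$

Together with Step 2, this shows that $A_m=O(\delta^{-\nu(n)})$ and that all the other $A_j$ are $o(\delta^{-\nu(n)})$. This proves (ii). For (iii), take $R=1$. Hölder's inequality bounds $|I[\prod_jy_j^{n_j}]|$ by $C\prod_jA_j^{n_j/n}$, and $n_j>0$ for some $j\neq m$. ■

The next lemma shows that the largest term does not cancel. It comes from the region where $y_m$ is large and the $q$ observations before it are close to zero. Each of the $m-1$ observations after it then has a large conditional variance and contributes a factor $\delta^{1/2}$. This is how the lag becomes visible.

**Lemma 5**
*If $a$ is a coefficient with first lag $m$ and $n\ge q$, then $\delta^{\nu(n)}I[y_m^n]$ converges to a nonzero limit.*

**Proof:** Put $b:=n+1-m/2$, so that $\nu(n)=b-q/2$.

*Step 1: rescaling.* By Step 3 of Lemma 4, the region $\{W_m>1\}$ is negligible. On its complement substitute

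$$y_m=Y_0/\delta,\qquad y_{m+l}=\delta Y_l\quad(1\le l\le q),\qquad x_l:=|Y_l| .$$

For $j<m$ we have $z_j\ge c$ and $(1+W_j)^{-1/2}\le u_m^{-1/2}$. After multiplication by $\delta^{\nu(n)}$, the integrand in the new variables is therefore bounded by a constant times

$$\prod_{j<m}u_j^{-1/2}e^{-cu_j}\cdot x_0^{b-1}e^{-cx_0(1+x_1+\dots+x_q)}\cdot\prod_{l=1}^qx_l^{-1/2}\cdot\prod_{m+q<j\le2q}\kappa_j .$$

This function does not depend on $\delta$, and it is integrable because $b>q/2$. We may pass to the limit under the integral.

*Step 2: the pointwise limit.* The variables with index greater than $m+q$, and their rays, do not depend on $\delta$. The others behave as follows.

* For $m<j\le m+q$, we have $e^{-\zeta_jy_j}\to1$ and
$$H_j\to H_j^0:=1+\sum_{l:\,j+l>m+q}\alpha_ly_{j+l}.$$
The limit of $\zeta_j$ is nonzero. This is clear for $j>q$. For $j\le q$ it holds because $H_j^0$ contains the term $\alpha_qy_{j+q}$, with $y_{j+q}\in\mathcal K\setminus\{0\}$, so that $\operatorname{Im}H^0_j<0$. Thus the rays of $Y_1,\dots,Y_q$ converge to rays in $\mathcal K$ which depend only on variables with index greater than $m+q$.

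* For $j=m$, we have $H_m\to1$, and (4.4) gives
$$\frac{\zeta_m}\delta\to\zeta^*:=\frac i{2a}\Big(1+ia\sum_{l=1}^q\alpha_lY_l\Big).$$
The ray of $Y_0$ converges to the one with direction $\omega(\zeta^*)$.

* For $j<m$, we have $\delta H_j\to\alpha_{m-j}Y_0$, and $\zeta_j\to-\alpha_j/(2a)$ from the upper half-plane. The ray of $y_j$ converges to the one with direction $e^{-3\pi i/4}$.

*Step 3: evaluation.* We integrate the limit from the inside. By Proposition 1 and continuity in $\zeta$, each $y_j$ with $j<m$ contributes

$$-i\,\Big(\frac a{\alpha_j\alpha_{m-j}}\Big)^{1/2}Y_0^{-1/2}.$$

Up to a nonzero constant, the integral over $Y_0$ is then

$$\int Y_0^{b-1}e^{-\zeta^*Y_0}\,dY_0=\Gamma(b)(\zeta^*)^{-b}.$$

Up to another nonzero constant, the integral over $Y_1,\dots,Y_q$ is

$$\int\Big(1+ia\sum_l\alpha_lY_l\Big)^{-b}\prod_lY_l^{-1/2}\,dY .$$

On $\mathcal K^q$ the bracket has argument in $[-\pi/4,\pi/4]$ and modulus at least $c(1+\sum_l|Y_l|)$. Since $b>q/2$, Cauchy's theorem lets us turn each ray to the negative imaginary axis. With $Y_l=-ix_l$, the integral becomes

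$$e^{-i\pi q/4}\int_{(0,\infty)^q}\Big(1+a\sum_l\alpha_lx_l\Big)^{-b}\prod_lx_l^{-1/2}\,dx\ \neq0 .$$

This value does not depend on the remaining variables.

It remains to integrate $\prod_{j=m+1}^{m+q}(H_j^0)^{-1/2}$ against $\prod_{m+q<j\le2q}p(y_j\mid H_j)$ and take the expectation. This function is bounded and holomorphic on the sectors. As in Lemma 3, the rays may be turned back to the positive axis. The result is the expectation of a positive random variable, so the limit is a product of nonzero factors. ■

Lemmata 4 and 5 show that, for a homogeneous polynomial $g$ of degree $n\ge q$ in $y_1,\dots,y_q$,

$$I[g]=\big(g_m\,C_{m,n}+o(1)\big)\,\delta^{-\nu(n)},\qquad C_{m,n}\ne0, \tag{4.6}$$

where $g_m$ is the coefficient of $y_m^n$ in $g$.

**Theorem 1 (Singularities)**
*Under the Working Hypothesis, $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. Let $a>0$ and $\delta\downarrow0$.*

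*(i) If $a\notin\{\alpha_1,\dots,\alpha_q\}$, then $F^{(q)}(\lambda(a,\delta))$ stays bounded.*

*(ii) If $a$ is a coefficient with first lag $m$, then for some complex $C\ne0$,*

$$F^{(q)}(\lambda(a,\delta))\sim C\,\delta^{-(q-m+2)/2}.$$

**Proof:** By Lemma 3, $F^{(q)}(\lambda)=(-1)^qI_\lambda[w_0^q]$. The coefficient of $y_m^q$ in $w_0^q$ is $\alpha_m^q>0$. Apply Lemma 4 (i) and (4.6). ■

## 4.4 Identification

**Theorem 2 (Identification)**
*Let $\alpha$ satisfy the Working Hypothesis. Let $\alpha'$ be a model of order $q'$ satisfying (A.1) and (A.2), and assume that either $q'\le q$ or all its coefficients are positive. Suppose that both models have the same one-dimensional marginal law.*

*(i) Then $q'=q$ and $\alpha_0'=\alpha_0$. The coefficients of the two models take the same values, and each value has the same first lag in both.*

*(ii) If $\alpha_1,\dots,\alpha_q$ take at least $q-1$ different values, or form a monotone sequence, then $\alpha'=\alpha$. In particular, $\alpha'=\alpha$ whenever $q\le3$.*

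**Proof:**
(i) By Lemma 1, the two models have the same $\alpha_0$ and the same $F$, and $\alpha'$ has exactly $q$ positive coefficients. Under either assumption on $\alpha'$, this forces $q'=q$ and positivity of all its coefficients. Theorem 1 therefore applies to both models. The continuation of $F$ is unique, so the values and their first lags coincide.

(ii) By (i), $\alpha_j'=\alpha_j$ at every first lag $j$. At any other lag, $\alpha_j'\in\{\alpha_1,\dots,\alpha_{j-1}\}$.

If there are at least $q-1$ values, the two vectors differ in at most one coordinate. If the coefficients of $\alpha$ are nonincreasing, then $\alpha'_j\ge\alpha_j$ for all $j$. If they are nondecreasing, then $\alpha_j'\le\alpha_j$ for all $j$. In each case the vectors are ordered coordinatewise, and Lemma 2 gives $\alpha'=\alpha$.

For $q\le3$, a sequence with fewer than $q-1$ values is constant. ■

The positive coefficient vectors not covered by (ii) lie in finitely many subspaces of codimension two. We do not know whether they are all identified. The simplest pair that our argument does not separate is $(a,a',a,a')$ and $(a,a',a',a)$. The classification of models with zero coefficients also remains open.

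## 4.5 Estimation from an unordered sample

Under (A.3), the series (2.2) and its termwise derivatives converge in $L_1$, locally uniformly in $\alpha$. Near a parameter with positive coefficients, the derivatives have an integrable bound, by monotonicity. Hence $\alpha\mapsto\varphi_\alpha\in C[0,1]$ is continuous on $\Theta$ and continuously differentiable in its interior.

A $\sqrt T$ rate requires the derivative of this map to be injective. This also follows from the singularities, because moving a coefficient moves its singular point.

**Lemma 6**
*Suppose that (A.3) holds and that $\alpha_1,\dots,\alpha_q$ are positive and distinct. Then the matrix*

$$J:=\int_0^1\nabla\varphi_\alpha(s)\nabla\varphi_\alpha(s)^\top ds$$

*is nonsingular, where the gradient is taken with respect to $\alpha$.*

**Proof:** Suppose that $v^\top\nabla\varphi_\alpha=0$ on $(0,1)$ for some $v=(v_0,\dots,v_q)$. Let a dot denote the derivative with respect to the coefficients in the direction $(v_1,\dots,v_q)$. By (2.3) and analyticity in $\lambda$,

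$$\frac{v_0}{\alpha_0}\,\lambda\,\big(F'(\lambda)-F(\lambda)\big)+\dot F(\lambda)=0\qquad\text{for all }\lambda>0. \tag{4.7}$$

*Step 1: a formula for $\dot F$.* We have

$$F(\lambda)=E\int e^{-\lambda w_0}\prod_{j\le2q}p(y_j\mid H_j)\,dy_1\cdots dy_{2q}.$$

Since $H_j\ge1$, the inner integral has bounded derivatives with respect to $y_{2q+1},\dots,y_{3q}$ and to the coefficients, locally uniformly in the latter. We may therefore differentiate under the expectation. With $L:=\sum_{l=1}^qv_ly_l$, this gives

$$\dot F(\lambda)=-\lambda A(\lambda)+B(\lambda),\qquad A(\lambda):=E[Le^{-\lambda w_0}],\qquad B(\lambda):=E[\rho e^{-\lambda w_0}],$$

where

$$\rho:=\sum_{j=1}^{2q}\Big(\frac{y_j}{H_j}-1\Big)\frac{\dot H_j}{2H_j},\qquad\dot H_j:=\sum_{l=1}^qv_ly_{j+l}+\sum_{l:\,j+l>2q}\alpha_l\dot y_{j+l}.$$

Put $R:=1+\sum_{j=2q+1}^{3q}|\dot y_j|$, which is integrable and $\mathcal P$-measurable. Then $|\dot H_j|\le CW_j$ for $j\le q$, and $|\dot H_j|\le CR(1+W_j)$ for $j>q$. Hence $\rho$ is admissible of degree $0$.

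*Step 2: $v_0=0$.* For the real variables,

$$|\rho|\le CR\Big(1+\sum_{j\le q}y_j+\sum_{q<j\le2q}\epsilon_{-j}^2\Big).$$

Use $p(y_j\mid H_j)\le y_j^{-1/2}$ for $j\le q$, and integrate over $y_1,\dots,y_q$. This shows that $\lambda F'$, $\lambda A$ and $B$ are all $O(\lambda^{-q/2})$ as $\lambda\to+\infty$. By Lemma 1, $\lambda F(\lambda)\asymp\lambda^{1-q/2}$. So (4.7) forces $v_0=0$.

*Step 3: the other coordinates.* We now have $\lambda A=B$. Differentiate $q$ times and continue to the upper half-plane by Lemma 3. This gives

$$\lambda\,I_\lambda[Lw_0^q]=q\,I_\lambda[Lw_0^{q-1}]+I_\lambda[\rho w_0^q].$$

Fix $m\le q$ and take $\lambda=\lambda(\alpha_m,\delta)$. As the coefficients are distinct, $m$ is the first lag of $\alpha_m$. By Lemma 4 (ii), the right side is $O(\delta^{-\nu(q)})$. By (4.6), the left side equals

$$\lambda\,\big(v_m\alpha_m^qC_{m,q+1}+o(1)\big)\,\delta^{-\nu(q)-1}.$$

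Since $\lambda\to-1/(2\alpha_m)$, it follows that $v_m=0$. ■

**Theorem 3 (Asymptotic Normality)**
*Let the data come from a Gaussian ARCH(q) model whose parameter $\alpha$ is an interior point of $\Theta$ and has distinct positive coefficients. Then*

$$\sqrt T(\hat\alpha_T-\alpha)\ \xrightarrow{d}\ N(0,\,J^{-1}VJ^{-1}),$$

*where*

$$V:=\sum_{t\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_t),\qquad\xi_t:=\int_0^1\nabla\varphi_\alpha(s)\cos(s\eta_t)\,ds .$$

**Proof:** Let $h_{t,\tau}$ be the part of (2.2) with $l_1+\dots+l_n\le\tau$, and put $\eta_{t,\tau}:=\epsilon_t\sqrt{h_{t,\tau}}$. This variable depends only on $\epsilon_{t-\tau},\dots,\epsilon_t$. Every omitted term has $n>\tau/q$, so

$$E(\eta_t-\eta_{t,\tau})^2\le E(h_t-h_{t,\tau})\le C\,(\alpha_1+\dots+\alpha_q)^{\tau/q}. \tag{4.8}$$

Consequently, the autocovariances of $\cos(s\eta_t)$ decay geometrically, uniformly in $s\in[0,1]$. In the norm of $L_2(0,1)$, this gives $\|\hat\varphi_T-\varphi_\alpha\|=O_P(T^{-1/2})$.

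By the definition of $\hat\alpha_T$,

$$\|\varphi_{\hat\alpha_T}-\varphi_\alpha\|\le2\|\hat\varphi_T-\varphi_\alpha\|.$$

The functions (2.3) are analytic in $s>0$. So Theorem 2 shows that $\alpha$ is the only point of $\Theta$ whose characteristic function equals $\varphi_\alpha$ on $(0,1)$. Continuity and compactness give $\hat\alpha_T\to\alpha$ in probability.

With probability tending to one, $\hat\alpha_T$ therefore satisfies the first-order condition for (3.1). Continuous differentiability yields

$$(J+o_P(1))\,\sqrt T(\hat\alpha_T-\alpha)=T^{-1/2}\sum_{t=1}^T(\xi_t-E\xi_t)+o_P(1).$$

We use BILLINGSLEY (1968), Theorem 21.1. It gives the central limit theorem for a stationary square-integrable function of an i.i.d. sequence, provided the $L_2$ errors of approximation by functions of the nearest $\tau$ innovations are summable in $\tau$. Since $\xi_t$ is a bounded Lipschitz function of $\eta_t$, (4.8) verifies this for every linear combination of its coordinates. (If the limiting variance of a combination is zero, convergence to zero follows from Chebyshev's inequality.) The Cramér–Wold device and Lemma 6 complete the proof. ■

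Losing the time order thus does not change the rate of estimation. We make no claim of efficiency, and $J$ may be badly conditioned.

# Appendix A

**Proposition 1**
*Let $b>0$, and let $\zeta\ne0$ with $0\le\arg\zeta\le\sigma$. Let $G$ be continuous on $S_\sigma$, holomorphic in its interior, and bounded by a polynomial in $|y|$. Then*

$$\int y^{b-1}e^{-\zeta y}G(y)\,dy$$

*has the same value along all rays in $S_\sigma$ on which $\operatorname{Re}(\zeta y)>0$. For $G=1$ this value is $\Gamma(b)\zeta^{-b}$.*

**Proof:** The rays in question are those with $|\arg y+\arg\zeta|<\pi/2$. Between any two of them we have $\operatorname{Re}(\zeta y)\ge c|y|$. The integrals over small and large connecting arcs therefore tend to zero, and Cauchy's theorem gives the first claim. For the second, use the ray $\arg y=-\arg\zeta$. ■
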